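# Facets of Integer Polyhedra over All Right-Hand Sides

Claude

*Autonomous unpublished manuscript*

In [6] Gomory studied the polyhedra

$$P(g_0)=\operatorname{conv}\Big\{t\in\mathbb Z_+^n:\ \sum_{i=1}^n t_ig_i=g_0\Big\}\tag{1}$$

that arise from a basis of an integer program. The elements $g_1,\dots,g_n$ represent the nonbasic columns and generate an abelian group $G$ of order $D$. The element $g_0$ represents the right-hand side.

Theorem 3 of [6] lets one computation serve several right-hand sides. The normal of a facet of $P(g_0)$ (a "face" in [6]) is also the normal of a facet of $P(g')$ whenever $g'$ lies beyond $g_0$ in a shortest path tree. We ask how much can be gained in this way.

Let $S$ be the total number of facets of the $D$ polyhedra (1), and let $N$ be the number of different normals among them, up to positive multiples. No strengthening of Gomory's theorem can reduce the list of $S$ facets to fewer than $N$. For fixed $n\ge3$ and large $D$ we prove

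$$c\,D(\log D)^{n-3}\ \le\ \max N\ \le\ \max S\ \le\ D(\log D)^{n-1}(\log\log D)^{C},\tag{2}$$

where the maxima are over groups of order $D$ and their columns. So in the worst case all possible sharing of facets saves at most a factor $(\log D)^{2+o(1)}$, whatever the fixed value of $n$. For prime $D$ and most choices of columns, by contrast, $N$ is bounded by a power of $\log D$.

Order $D$ alone is easy to reach, since the columns $1,-1$ of a cyclic group give $D-1$ different normals. The content of (2) is in the powers of the logarithm, and the upper bound needs a new theorem on integer hulls. Following Shevchenko [13] and Hayes and Larman [7], Cook, Hartmann, Kannan and McDiarmid [5] showed that a fixed number of inequalities of bit size $K$ in dimension $n$ define an integer hull with $O(K^{n-1})$ vertices. Bárány, Howe and Lovász [2] showed that this is sharp. For facets, the best bound known to us combines [5] with the upper bound theorem [12] and is $O(K^{(n-1)\lfloor n/2\rfloor})$. We lower the exponent to $n-1+o(1)$, for faces of every dimension. The edges of (1) are treated in the recent paper [4], and their directions over all right-hand sides in [14].

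Logarithms are to base 2. The positive constants $c,C$ and those in $O(\cdot)$ depend only on the dimension unless we say otherwise. A *form* is a linear function, and an *integer form* has integer coefficients.

We use the flatness theorem (see [9]). Let $V\ne0$ be a rational subspace, $x$ an integer point, and $Z$ a compact convex subset of $x+V$. If $Z$ has no integer point, then some integer form that is nonzero on $V$ varies by $O(1)$ on $Z$. We need a slight extension, with a constant $\omega\ge1$.

**(F)** *If the integer points of $Z$, with at most one exception, lie in a proper affine subspace of $x+V$, then some integer form that is nonzero on $V$ varies by at most $\omega$ on $Z$.*

Indeed, the unexceptional points satisfy an equation $w=\text{const}$ with $w$ primitive on $\Lambda=V\cap\mathbb Z^n$. At least two cosets of $3\Lambda$ in $x+\Lambda$ violate this equation modulo 3. One of them misses $Z$, and the flatness theorem applies to it.

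We begin with the example. For a prime $q$, call $p\in\{1,\dots,q-1\}^k$ *full* if, for every integer $F\in[q/4,q]$, the equation $pt=F$ has $k$ affinely independent solutions in $\mathbb Z_+^k$. A full vector has coprime entries. The next lemma is a version, for boxes with very unequal sides, of the fact that Frobenius numbers are usually small [11].

**LEMMA 1.** *For fixed $k\ge1$ and large primes $q$ there are at least $c\,q^{k-1}(\log q)^{k-1}$ full vectors.*

*Proof.* For $k=1$ take $p=1$. For $k=2$ take the coprime pairs with $p_1p_2\le q/8$. Each has two solutions with $0\le t_1<2p_2$.

Let $k\ge3$ and fix a small $\epsilon>0$. Choose powers of two $P_1,\dots,P_{k-1}$ between $q^{1-3/(4k)}$ and $q^{1-1/(2k)}$. Let $P_k$ be the power of two for which $\epsilon q^{k-1}/2<\prod P_i\le\epsilon q^{k-1}$. Then $P_k$ is at least a positive power of $q$, and $P_k=o(P_i)$ for $i<k$. This gives $c(\log q)^{k-1}$ disjoint boxes $\prod(P_i,2P_i]$. We show that a random integer vector $p$ in one of them is full with probability at least $1/4$.

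Put $\delta_i=8\omega P_i/q$. If $p$ is not full, there is $w\in\mathbb Z^k$ with

$$0<w_k<p_k,\qquad |w_i-w_kp_i/p_k|\le\delta_i\quad(i<k).\tag{3}$$

If $\gcd(p)>1$, take $w=p/\gcd(p)$. Otherwise apply (F) to a simplex $\{t\ge0:pt=F\}$ with too few solutions. This gives $w$, not parallel to $p$, satisfying the second part of (3). Subtract a multiple of $p$ to get $0\le w_k<p_k$. Then $w_k\neq0$, because all $\delta_i<1$.

Fix $p_k$ and $w_k$, and let $d>1$ be the reduced denominator of $w_k/p_k$. The second part of (3) is solvable with probability at most

$$(1+o(1))\prod_{i<k}\max(1/d,\,3\delta_i)\ \le\ (1+o(1))\Big(\frac1{d^2}+\frac{3\max\delta_i}{d}+\prod_{i<k}3\delta_i\Big).$$

Fewer than $d$ values of $w_k$ have denominator $d$, and $d$ divides $p_k$ with probability at most $1/d+1/P_k$. Summing over $d\le2P_k$ bounds the probability of (3) by $\sum_{d\ge2}d^{-2}+o(1)+O(\epsilon)$. This is less than $3/4$. ∎

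**THEOREM 1.** *For fixed $n\ge3$ and every large $D$, the cyclic group of order $D$ has $n$ columns for which $N\ge c\,D(\log D)^{n-3}$.*

*Proof.* Put $k=n-2$ and choose a prime $q\in[\sqrt D/4,\sqrt D/2]$. A full vector $p$ and an integer $j\in[q/4,3q/8]$ determine $a\in\{0,\dots,q-1\}^k$ through $p\equiv-ja\pmod q$. By Lemma 1, some $a$ arises from at least $c(\log q)^{k-1}$ pairs $(p,j)$. Take the columns $a_1,\dots,a_k,q,-1$, with variables $t_1,\dots,t_k,y,z$. The group equation for the right-hand side $r$ is

$$\ell:=at+qy-z\equiv r\pmod D.$$

Fix one of the pairs $(p,j)$. For each integer $J$ exactly one integer $r$ satisfies $q-j\le F<q$, where $F=qJ-jr$. Successive values of $r$ differ by at most 4, so at least $D/8-1$ values of $J$ give $r\in[D/4,3D/4]$. For each of them put

$$\lambda=j-\frac{qJ}{D}=\frac{j(D-r)-F}{D},$$

so that $q/D\le\lambda<j$. We claim that

$$pt+jz+\lambda\ell\ \ge\ F+\lambda r\tag{4}$$

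is a facet of $P(r)$. It is a fractional cut modulo $q$, tilted in the manner of [1]. Its normal $(p+\lambda a,\ \lambda q,\ j-\lambda)$ is positive.

For validity there are three cases.

- If $\ell=r$, then $pt+jz$ is nonnegative and congruent to $-jr\equiv F$ modulo $q$. So it is at least $F$.
- If $\ell\ge r+D$, then (4) follows from $\lambda D\ge q>F$.
- If $\ell\le r-D$, then $z\ge D-r$. The left side is then at least $(j-\lambda)(D-r)=F+\lambda r$.

For equality, note that both $F$ and $F-j$ lie in $[q/4,q]$. Take $k$ affinely independent solutions of $pt=F$ with $z=0$, and one solution of $pt=F-j$ with $z=1$. Each extends to a solution with $\ell=r$, because $y=(r+z-at)/q$ is an integer and $at\le q^2\le r$. Add the point $t=0$, $y=0$, $z=D-r$, at which $\ell\ne r$. These $n$ points are affinely independent and satisfy (4) with equality.

Finally, a positive multiple of the normal determines the same multiple of $p$. Since $p$ has coprime entries, it determines $p$, and then $\lambda$, $j$ and $J$. All the normals are therefore different. ∎

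For the upper bound, call a set $Y\subset\mathbb Z^n$ *$\rho$-narrow* if there are $n$ linearly independent integer forms, each varying by at most $2^\rho$ on $Y$. The integer points of a polytope defined by inequalities of bit size $K$ are $O(K)$-narrow.

**THEOREM 2.** *Let $Q\subset\mathbb R^n$ be a polytope defined by $m$ inequalities, and suppose that $Q\cap\mathbb Z^n$ is $K$-narrow, with $K\ge4$. Then $\operatorname{conv}(Q\cap\mathbb Z^n)$ has at most*

$$m^C\,K^{n-1}(\log K)^C$$

*faces of all dimensions, where $C$ depends only on $n$.*

**COROLLARY.** *For $D\ge16$, each polyhedron (1) has at most $(\log D)^{n-1}(\log\log D)^C$ faces.*

To deduce this, let $X$ be the set of solutions in $[0,D]^n$. The solutions form a coset of a lattice on which the $t_i$ are integer forms, so Theorem 2 applies to $X$ with $K=\log D$. Since $P(g_0)=\operatorname{conv}X+\mathbb R_+^n$, each face of $P(g_0)$ is the sum of a face of $\operatorname{conv}X$ and a face of the orthant. With Theorem 1 this gives (2).

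Three comments come before the proof.

*First.* The exponent $n-1$ cannot be lowered, even on average over right-hand sides. Let $D$ be prime. By Lemma 1 and averaging, some vector $g$ of $n$ columns has $c(\log D)^{n-1}$ full multiples $p\equiv jg$. The inequality $pt\ge F$ is a facet of $P(g_0)$ whenever $jg_0\equiv F\in[D/4,D)$. Hence $S\ge cD(\log D)^{n-1}$.

*Second.* Theorem 2 improves on the earlier bound for $n\ge4$. We do not know whether its factor $(\log K)^C$ is needed, and we have not closed the gap between $n-3$ and $n-1$ for $N$.

*Third.* The proof follows flat directions, as in Lenstra [10], and partitions a space of parameters, as in Kannan [8]. Our parameter is the objective function. A direct recursion would partition it afresh in each lower dimension, which again gives an exponent quadratic in $n$. We instead locate the objective with gradually increasing precision, and show that new subspaces are needed only a bounded number of times.

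*Proof of Theorem 2.* Write $Q=\{x:s_1(x)\ge0,\dots,s_m(x)\ge0\}$, let $s_i'$ be the linear part of $s_i$, and put $X=Q\cap\mathbb Z^n$. A form $\pi$ is *generic* if it vanishes at no nonzero integer vector. A point $x\in X$ *leads* for $\pi$ if it is outside the affine hull of $\{y\in X:\pi y<\pi x\}$.

Given a nonempty face, perturb a form minimized exactly on that face to a generic $\pi$. For a small perturbation, the points of $X$ on the face still precede all the others. Those among them that lead form an affine basis of the face. Repeating points if necessary, we obtain a *record*

$$(\pi;\ x^0,\dots,x^n),$$

in which each point leads for $\pi$ and the points determine the face. Choose one record for each face.

A *family* is a set of records, and *few* means at most $m^C$. Through Lemma 4 we consider just one of the $n+1$ positions, and write $x$ for the point in that position. The parameters $\rho$ and $\sigma$ are always at least 1.

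**LEMMA 2.** *Let $w_1,\dots,w_e$, with $e\le n$, be integer forms varying by at most $2^\rho$ on a finite nonempty set $Y\subset\mathbb Z^n$. Let $\varphi$ be an affine function of these forms that is nonnegative on $Y$, with maximum $\varphi^*$. Then the affine hull of the points of $Y$ with $\varphi<2^{-C\rho}\varphi^*$ does not contain $Y$.*

*Proof.* Suppose it does, and map $Y$ into $\mathbb Z^e$ by the forms. The image of a maximizer is then an affine combination of at most $e+1$ affinely independent images of such points. By Cramer's rule the coefficients have absolute value at most $2^{O(\rho)}$. For large $C$ this gives $\varphi^*<\varphi^*$. ∎

Let $V\ne0$ be a rational subspace. A *frame* for $V$ on a family consists of a set $B$ of $\dim V$ indices with the $s_i'$ $(i\in B)$ independent on $V$, a positive rescaling of these $s_i$, and a number $\epsilon\in(0,1]$. We require $B$ to be an optimal basis for minimizing $\pi$ over $Q\cap(x+V)$, for every record. That is,

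- the point $v(x)\in x+V$ at which $s_i=0$ for all $i\in B$ lies in $Q$;
- on $V$ we have $\pi=\sum_{i\in B}\lambda_is_i'$ with all $\lambda_i\ge0$.

The map $v$ is affine and constant on cosets of $V$. The $\lambda_i$ are linear in $\pi$, and they are not all zero because $\pi$ is generic. For each record define

$$\mu_i=\max\Big(\epsilon,\ \frac{\lambda_i}{\max_l\lambda_l}\Big),\qquad h=\max_{i\in B}\mu_is_i(x),$$

$$\Gamma=\{u\in V:\ v(x)+u\in Q,\quad \mu_is_i'(u)\le h\ \text{ for } i\in B\}.\tag{5}$$

We call $\Gamma$ the *cap* of the record. It is compact and convex, and it contains $0$ and $x-v(x)$.

**LEMMA 3.** *Suppose the points of a family are $\rho$-narrow and lie in a rational affine subspace $A$. Let $V\neq0$ be a rational subspace of the direction space of $A$. Then the family splits into few parts, each of one of two kinds:*

1. *its points lie in a proper affine subspace of $A$;*
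2. *it has a frame for $V$, with $\epsilon=2^{-C\rho}$, such that on each cap some integer form that is nonzero on $V$ has absolute value at most $n\omega$.*

*Proof.* Split the family according to an optimal basis $B$. If some $s_i$ with $i\in B$ vanishes on all points of a part, that part is of the first kind. Otherwise rescale these $s_i$ to have maximum 1 on the part. By Lemma 2, after removing parts of the first kind we have $\epsilon\le s_i(x)\le1$ for all $i\in B$.

An index with $\mu_i=\epsilon$ contributes at most $\epsilon$ to the maximum defining $h$. An index with largest $\lambda_i$ contributes at least $\epsilon$. Therefore

$$h\max_l\lambda_l=\max_i\lambda_is_i(x)\le\pi x-\pi v(x).$$

For $u\in\Gamma$ we have $\pi u\le nh\max_l\lambda_l$. It follows that

$$v(x)+\tfrac1n\Gamma\ \subset\ \{y\in Q\cap(x+V):\ \pi y\le\pi x\}.$$

Since $x$ leads and $\pi$ is generic, the other integer points of the set on the right lie in an affine subspace that misses $x$. Now apply (F). ∎

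A *chart* on a family consists of a rational affine subspace $A$ containing its points, a chain of rational subspaces

$$V_1\supsetneq V_2\supsetneq\dots\supsetneq V_{p+1}=0$$

in which $V_1$ is the direction space of $A$, and a frame for each of $V_1,\dots,V_p$. We allow $p=0$, and we impose one condition:

$(*)$ For every record and every $j\le p$, some integer form that vanishes on $V_{j+1}$ but not on $V_j$ has absolute value at most $n\omega$ on the $j$th cap.

A chart remains a chart on any subfamily. The *data* of a record are the numbers $\log\mu_i$ from all the frames. The *signature* of the chart is

$$(\dim V_1,\ \dim V_1-\dim V_2,\ \dots,\ \dim V_p-\dim V_{p+1}).$$

There are $2^n$ signatures, and we order them lexicographically.

Apply Lemma 3 with $V$ the whole direction space, and repeat on each part of the first kind inside its affine hull. This proves:

$(**)$ A family whose points are $\rho$-narrow and lie in $A$ splits into few parts, each having a chart within $A$ whose data vary by $O(\rho)$.

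The main step shows that approximate knowledge of the data either confines the point or improves the chart.

**LEMMA 4.** *Suppose a family has a chart whose data vary by at most $\sigma$. Then it splits into few parts, each with one of these properties:*

*(a) its points are $O(\sigma)$-narrow;*

*(b) its points lie in a proper affine subspace of $A$;*

*(c) for some $j$ there is a rational subspace $V'$ with $V_j\supsetneq V'\supsetneq V_{j+1}$ such that $(*)$ holds at level $j$ with $V'$ in place of $V_{j+1}$.*

*Proof.* We pass through $j=1,\dots,p+1$, setting aside parts with (b) or (c). At stage $j$, each remaining part has independent integer forms $w_1,\dots,w_e$, where $e=n-\dim V_j$, that vanish on $V_j$ and vary by $2^{O(\sigma)}$ on its points. For $j=1$ take forms constant on $A$. For $j=p+1$ this is property (a).

Consider a part at stage $j\le p$, and use the $j$th frame. For each $l\notin B$, the function $s_l(v(x))$ is nonnegative on the part and is an affine function of $w_1,\dots,w_e$. By Lemma 2, after removing parts with (b), each of these functions is either zero throughout or varies by a factor $2^{O(\sigma)}$. Each $\mu_i$ varies by a factor at most $2^\sigma$.

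The cap (5) is defined by $s_l'(u)\ge-s_l(v(x))$ for $l\notin B$ and $0\le s_i'(u)\le h/\mu_i$ for $i\in B$. Hence there is $T=2^{O(\sigma)}\geq 1$ such that any two remaining records satisfy

$$h_1\le h_2\quad\Longrightarrow\quad\Gamma_1\subset T\,\Gamma_2.\tag{6}$$

Put $d=\dim V_j-\dim V_{j+1}$. For a given record and $0\le i\le d$, take the integer forms that vanish on $V_{j+1}$ and have absolute value at most $n\omega T^i$ on its cap. Let $W_i$ be the span of their restrictions to $V_j$. These spaces increase, they have dimension at most $d$, and $W_0\ne0$ by $(*)$. So $W_i=W_{i+1}$ for some $i<d$. Split the records according to the least such $i$ and to $\dim W_i$.

In one of the resulting parts choose a record with largest $h$, and call its space $W=W_i$. By (6), $W$ is contained in the space $W_{i+1}=W_i$ of every other record of the part. The dimensions agree, so all these records have the same space $W$.

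If $\dim W<d$, let $V'$ be the common kernel of $W$ in $V_j$. Every record has $W_0\subset W$, so (c) holds.

If $\dim W=d$, the chosen record supplies $d$ integer forms $w$ that vanish on $V_{j+1}$ and are independent on $V_j$. By (6), each satisfies

$$|w(x)-w(v(x))|\le n\omega T^{d}$$

throughout the part. Write $w(v(x))=\gamma_0+\sum_{l=1}^e\gamma_lw_l(x)$ with real $\gamma_l$. The integer form $w-\sum_l\lfloor\gamma_l\rfloor w_l$ then varies by $2^{O(\sigma)}$ on the part. These $d$ forms, together with $w_1,\dots,w_e$, are the forms required at stage $j+1$. ∎

From now on a family carries a chart in each of the $n+1$ positions, and the data of a record are collected from all of them. The next lemma is where we use the fact that all positions share one $\pi$. It is an elementary case of the dimension bound for logarithmic limit sets [3].

**LEMMA 5.** *If the data vary by at most $\rho$ and $1\le\sigma\le\rho$, then the data vectors meet $O((\rho/\sigma)^{n-1})$ cubes of a grid of side $\sigma$.*

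*Proof.* There are $O(1)$ data coordinates. Split the records according to which $\lambda_i$ is largest in each frame and which $\mu_i$ equal $\epsilon$. On each part, every coordinate is constant or equals $\log\lambda-\log\lambda'$, where $\lambda,\lambda'$ belong to a list of $O(1)$ linear functions of $\pi$ that are positive there.

Any $n+1$ of these functions satisfy a fixed nontrivial linear relation. At each $\pi$, the two terms of largest absolute value in this relation are within a factor $n$ of each other. After $O(1)$ further splits, one logarithm therefore equals another plus a constant, up to an error $O(1)$. Eliminate it, and repeat until at most $n$ logarithms remain.

Up to an error $O(1)$, the data vector is now an affine function of these logarithms, and that function is unchanged when a common number is added to all of them. So the data lie within $O(1)$ of an affine subspace of dimension at most $n-1$, and the bound follows. ∎

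We can now count records. The *height* of a family with charts is the sum, over the positions, of the number of signatures smaller than the one in that position. It is less than $(n+1)2^n$. The family has *spread* at most $\rho$ if its data vary by at most $\rho$ and its points are $\rho$-narrow in each position. We prove by induction on $E$ that a family of height at most $E$ and spread at most $\rho$ has at most

$$m^{C_E}\rho^{n-1}(1+\log\rho)^E\tag{7}$$

records, where $C_E$ depends only on $n$ and $E$.

We may assume that $\rho$ is a power of two. For each $\sigma=\rho,\rho/2,\dots,1$, divide the whole family into classes according to the dyadic cube of side $\sigma$ that contains the data. By Lemma 5 there are $O((\rho/\sigma)^{n-1})$ classes. Apply Lemma 4 to each class in every position, and take the common refinement. Each class is thereby cut into few parts. Call a part *good* if it has (a) in every position, and *bad* otherwise.

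A good part at scale 1 contains $O(1)$ records, since an $O(1)$-narrow set has $O(1)$ points. These parts account for at most $m^C\rho^{n-1}$ records. This settles $E=0$, where every $A$ is a single point and there are no bad parts.

For any other record, let $\sigma$ be the largest scale at which its part is bad. If $\sigma<\rho$, intersect this part with the record's good part at scale $2\sigma$. If $\sigma=\rho$, leave it unchanged. Because the classes are nested, at most $m^C(\rho/\sigma)^{n-1}$ families arise at scale $\sigma$. Each has spread $O(\sigma)$ and has (b) or (c) in some position. We replace the chart in that position.

- In case (b), use $(**)$ inside the affine hull of the points. The first entry of the signature decreases.
- In case (c), keep $V_1,\dots,V_j$ with their frames, and replace the rest of the chain by $V'\supsetneq0$. Apply Lemma 3 to $V'$. Parts of the first kind are handled as in case (b). Each other part acquires a frame for $V'$, and so a chart. Its signature is smaller, because $\dim V_j-\dim V'<\dim V_j-\dim V_{j+1}$ and the earlier entries are unchanged.

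In both cases we obtain few families of height at most $E-1$. Their spread is $O(\sigma)$, since any new data lie between $\log\epsilon=-O(\sigma)$ and $0$. By induction, scale $\sigma$ accounts for at most

$$m^{C}(\rho/\sigma)^{n-1}\cdot m^{C_{E-1}}\sigma^{n-1}(1+\log\rho)^{E-1}$$

records. There are $1+\log\rho$ scales, which proves (7).

Finally, $(**)$ splits the set of all records into few families with charts and spread $O(K)$. Applying (7) to them proves Theorem 2. ∎

It remains to show that the columns of Theorem 1 are exceptional.

**THEOREM 3.** *Fix $n\ge2$ and $\eta>0$, and let $D$ be a large prime. For all but a fraction $\eta$ of the choices of $n$ nonzero columns,*

$$N=O\big((\log D)^{n(n-1)}\big),$$

*with a constant depending on $n$ and $\eta$.*

*Proof.* Constants may now depend on $\eta$. Choose the columns at random and put $R=(\log D)^{n-1}$. For nonempty $I\subset\{1,\dots,n\}$, let $M_I$ be the lattice of vectors in $\mathbb Z^I$ congruent modulo $D$ to a multiple of $(g_i)_{i\in I}$. The dual of the lattice $\{t\in\mathbb Z^I:\sum t_ig_i=0\}$ is $M_I/D$.

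Put $H(w)=\prod_{i\in I}\max(1,|w_i|)$. A fixed $w\not\equiv0\pmod D$ lies in $M_I$ with probability at most $(D-1)^{1-|I|}$. For $0<Y\le D$, counting integer points under a hyperbola gives

$$\mathbb E\,\#\{w\in M_I:\ w\not\equiv0,\ H(w)\le YD^{|I|-1}\}=O(YR).\tag{8}$$

So with probability at least $1-\eta/2$, every $w\not\equiv0$ in every $M_I$ has $H(w)\ge cD^{|I|-1}/R$. Assume that this holds.

Let $\pi t\ge\pi_0$ be a facet of some $P(g_0)$, other than a coordinate facet, scaled so that $\pi$ is primitive in $M_{\{1,\dots,n\}}$. Then $\pi_0>0$. Each axis contains a solution with $t_i<D$, so $\pi_i>0$ and $b_i:=\pi_0/\pi_i<D$.

Let $I=\{i:b_i>2\omega\}$. If $I$ is nonempty, the simplex with vertices $0$ and $b_ie_i/2$ $(i\in I)$ contains no solution. By (F), some nonzero $w\in M_I$ has $|w_i|\le2\omega D/b_i<D$. The lower bound on $H(w)$ then gives

$$\prod_{i=1}^n b_i=O(RD),$$

and this is trivial if $I$ is empty.

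Take $n$ affinely independent solutions on the facet. Their determinant is a nonzero integer multiple of $\pi_0$, because the solution lattice has determinant $D$ and $\pi/D$ is primitive in its dual. Comparing volumes of simplices shows that its absolute value is at most $\prod b_i$. Hence $\pi_0\le\prod b_i$, and

$$H(\pi)=\frac{\pi_0^n}{\prod b_i}=O(R^{n-1}D^{n-1}).$$

This is less than $D^n$, so $\pi\not\equiv0\pmod D$. By (8) and Markov's inequality, there are only $O(R^n)$ such vectors, outside a further event of probability $\eta/2$. ∎
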